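# How Far Should an Optimistic Gittins Index Look Ahead?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The optimistic Gittins indices of Farias and Gutin form a hierarchy of approximations to the Gittins index, ordered by a lookahead parameter. They are played with the increasing discount factor $1-1/t$. A longer lookahead gives a more accurate index. We ask whether it also gives a better policy.

For Gaussian bandits, we determine the leading term of the Bayes regret as an explicit function of the lookahead and discount schedules. With lookahead $t^\kappa$, $0\le\kappa\le1$, the regret is asymptotically $2-\kappa(1-\kappa)$ times the minimum possible. The exact Gittins index is therefore no better than its one-step approximation, and both are beaten by a lookahead of $\sqrt t$. The same formula shows that the doubling Gittins policy, previously bounded by $O(\log^3T)$, has regret of the conjectured order $\log^2T$, with a constant $1+1/(2\log 2)$ times the optimal one.

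**Keywords:** multi-armed bandits; Gittins index; Bayes regret; boundary crossing

## 1. Introduction

The Gittins index solves the Bayesian Multi-Armed Bandit problem when rewards are discounted at a fixed rate. To obtain low undiscounted regret at all large horizons, Farias and Gutin make two changes. They use the discount factor $\gamma_t=1-1/t$ in period $t$. They also replace the index by an optimistic one, computed as if the mean of the arm would be revealed after $K$ more pulls.

It is natural to regard $K$ as a computational budget, with the exact index $K=\infty$ as the ideal. We show that this view is mistaken. Table 1 gives some cases of our result.

| Discount factor $\gamma_t$ | Lookahead $K_t$ | Limiting ratio |
|---|---|---|
| $1-1/t$ | any finite constant | $2$ |
| $1-1/t$ | $\lceil t^\kappa\rceil$, $0\le\kappa\le 1$ | $2-\kappa(1-\kappa)$ |
| $1-1/t$ | $\lceil\sqrt t\rceil$ | $7/4$ |
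| $1-1/t$ | $\infty$ | $2$ |
| $1-2^{-\lfloor\log_2t\rfloor-1}$ (doubling) | $\infty$ | $1+1/(2\log2)$ |
| $1-1/(t\log(et))$ | $\infty$ | $1$ |

Table 1: Ratio of Bayes regret to the minimal Bayes regret for Gaussian arms.

Two opposing effects are at work.

**Over-exploration:** An optimistic index credits an arm with information that $K$ pulls cannot deliver. An inferior arm whose gap is below $K^{-1/2}$ is consequently pulled too often.

**Abandonment:** The exact index accepts a probability of about $2(1-\gamma)/\Delta^2$ of dropping an arm that is better than its rival by a small amount $\Delta$. At a fixed discount factor, this risk has a lower-order cost. When $1-\gamma_t=1/t$, it sums to a logarithm and costs as much as exploration does. Optimism suppresses the risk for gaps below $K^{-1/2}$.

We compute both effects to leading order. Our contributions are the following:

- We give one formula for the Bayes regret, valid for any fixed number of arms and all regular schedules of lookaheads and discount factors.
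- We show that regret is not monotone in the lookahead. For $\gamma_t=1-1/t$, the lookahead $\sqrt t$ strictly improves on the exact index and is optimal among regular schedules.
- We settle, for Gaussian arms, the conjecture that follows Proposition 1 of Farias and Gutin. The doubling policy attains the optimal order of Bayes regret, but not the optimal constant.

### 1.1. Relevant Literature

Lai (1987) found the minimal Bayes regret to leading order. He attained it, for a known horizon $T$, by exploring an arm with $n$ observations at level $\log(T/n)$ instead of $\log T$. Our over-exploration term reflects this distinction. Kaufmann (2018) relates such exploration levels to Gittins-type indices and compares their Bayes regrets numerically. Atsidakou et al. (2023) match Lai's bound up to constant factors for Bayes-UCB. Farias and Gutin prove the bound of Lai and Robbins (1985) for their one-step policy on Bernoulli arms, and give an $O(\log^3T)$ Bayes bound for the doubling policy. We know of no published leading constant for the Bayes regret of the exact index with an increasing discount factor, or for a growing lookahead.

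Chang and Lai (1987) expanded the Gaussian index of Gittins (1979) through a diffusion approximation. The case $K=\infty$ of Lemma 2(ii)–(iii) is a discrete-time form of their expansion. Lattimore (2016) bounds the finite-horizon index and identifies underestimation of the best arm as the obstacle to a sharp regret constant. Russo (2021) shows that the one-step and exact indices agree up to $o(1)$ at a fixed state as $\gamma\to1$. The differences we find arise at states whose sample size grows polynomially in $1/(1-\gamma)$.

Optimistic indices are information relaxations in the sense of Brown et al. (2010), and Min et al. (2019) study another hierarchy of this kind. Cserna et al. (2017) observed in simulations of a different algorithm that deeper search did not reduce regret.

Our boundary-crossing argument uses the mixture method of Robbins and Siegmund (1970) and Lai and Siegmund (1977). Ren and Zhang (2024) apply related methods to UCB policies. The change of measure in Appendix A is standard; see Kaufmann et al. (2016).

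### 1.2. Structure of the paper

Section 2 sets out the model. Section 3 estimates the indices and the probability that they underestimate an arm. Section 4 establishes the regret formula and finds the best lookahead, and Section 5 lists open questions. The appendices contain the full proofs of the lemmas.

## 2. Model and Preliminaries

We use the Gaussian model from the experiments of Farias and Gutin. There are $A\ge2$ arms with independent means $\theta_i\sim\mathcal N(0,1)$. Given $\theta$, the rewards $X_{i,1},X_{i,2},\dots$ of arm $i$ are independent $\mathcal N(\theta_i,1)$ variables, independent across arms. We write $\mathbb P,\mathsf E$ for the joint law and $\mathbb P_\theta,\mathsf E_\theta$ for the law given $\theta$.

An arm that has been pulled $n-1$ times is at *stage* $n$. Its posterior is $\mathcal N(m_{i,n},1/n)$, where $m_{i,n}=\frac1n\sum_{s<n}X_{i,s}$. Let $N_i(T)$ count the pulls of arm $i$ in the first $T$ periods. The Bayes regret of a policy $\pi$ is

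$$\mathrm{Regret}(\pi,T)=\mathsf E\sum_i\big(\max_j\theta_j-\theta_i\big)N_i(T).$$

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\bar\Phi=1-\Phi$. Theorem 3 of Lai (1987) gives

$$\inf_\pi\mathrm{Regret}(\pi,T)\sim c_A\log^2T,\qquad c_A=\frac{A(A-1)}2\int\phi(x)^2\Phi(x)^{A-2}dx.\tag{1}$$

(Appendix A of Farias and Gutin quotes this constant without the factor $1/2$, which is immaterial there.) We use (1) only to interpret our results.

Throughout, $Z$ is a standard normal variable, logarithms are natural, and $C,c$ are positive constants that may change from line to line. They are absolute in Lemmas 2 and 3. Limits are taken along arbitrary sequences of parameters satisfying the stated conditions, and so are uniform in those parameters.

## 3. Gittins Indices and Their Optimistic Approximations

Write $\gamma=1-1/h$ with $h\ge1$. Consider one arm with posterior $\mathcal N(m,1/n)$ and a per-period retirement reward $\lambda=m+w/\sqrt n$. Put $D=\theta-\lambda$. The advantage of playing over retiring at once is

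$$J^K(w)=\sup_{1\le\sigma\le K}\mathsf E\Big[D\sum_{j=0}^{\sigma-1}\gamma^j+h\gamma^KD^+\mathbb 1(\sigma=K)\Big].\tag{2}$$

Here the number of pulls $\sigma$ is a stopping time for the future rewards, and the last term is absent when $K=\infty$.

For each $\sigma$, the expectation has slope between $-h$ and $-1$ in $\lambda$. Hence $J^K$ is continuous and strictly decreasing. Since $J^K(0)\ge0$, it has a unique zero $z(n,K,h)\ge0$, which does not depend on $m$. The optimistic Gittins index, defined in equation (3) of Farias and Gutin, is

$$m+z(n,K,h)/\sqrt n.$$

For $K=\infty$ this is the Gittins index.

**Lemma 1.** *If $1\le h'\le h$, then $z(n,K,h)\ge z(n,\infty,h)\ge z(n,\infty,h')$.*

*Proof.* The first inequality is Lemma 2 of Farias and Gutin: pulls after the $K$th earn at most $h\gamma^KD^+$. The second is classical (Kelly 1981). A smaller discount factor can be imitated by retiring at an independent geometric time, and such randomization cannot raise the value. ∎

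**Lemma 2.** *Let $z=z(n,K,h)$.*

*(i) If $w\ge z\vee1$, then $h\phi(w)\le Cw(n+w^2)$ and $h\phi(w)\le CKw^3$.*

*(ii) If $w\ge z$, $w\to\infty$ and $w^2/n\to0$, then $\dfrac{h\phi(w)}{2nw}\le1+o(1)$.*

*(iii) If $z\to\infty$, then $\dfrac{\phi(z)}z\Big(\dfrac h{2n}+\dfrac hK\Big)\ge1-o(1)$.*

*(iv) With $\ell=\log^+\big(h/(n\wedge K)\big)$, we have $\ell-\frac32\log(1+\ell)-C\le z^2/2\le\ell+C$.*

*Proof.* See Appendix A. ∎

By part (iv), the index explores at Lai's level $\log(h/n)$ until $n$ reaches $K$, and the level stops falling after that.

### 3.1. The probability of underestimating an arm

For a single arm, define

$$U(\Delta,K,h)=\big\{m_n+z(n,K,h)/\sqrt n\le\theta-\Delta\ \text{ for some }n\ge1\big\}.$$

This is the event that the index ever falls $\Delta$ below the true mean. We write $U_i$ when the arm is $i$.

**Lemma 3.** *(i) For all $\Delta>0$ and $h\ge1$,*

$$\mathbb P\big(U(\Delta,\infty,h)\big)\le\frac C{h\Delta^2},\qquad \mathbb P_\theta\big(U(\Delta,\infty,h)\big)\le\frac C{\bar\Phi(\theta)\,h\Delta^2}.$$

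*Now fix $\theta$ and $\epsilon>0$, and suppose that*

$$h\to\infty,\qquad h^{\epsilon-1}\le\Delta^2\le h^{-\epsilon}.\tag{3}$$

*(ii) We have $h\Delta^2\,\mathbb P_\theta(U(\Delta,\infty,h))\to2$.*

*(iii) If also $K\Delta^2\le h^{-\epsilon}$, then $h\Delta^2\,\mathbb P_\theta(U(\Delta,K,h))\to0$.*

*Proof.* See Appendix B. ∎

## 4. Analysis and Regret Bounds

A *schedule* consists of deterministic discount factors $\gamma_t=1-1/h_t$ and lookaheads $K_t\in\{1,2,\dots,\infty\}$. In period $t$, the policy $\pi^{\rm OG}$ pulls an arm whose index with parameters $(K_t,h_t)$ is largest. Ties are broken arbitrarily.

Put $k_t=K_t\wedge t$. We call the schedule *regular* if:

- $h_t$ is nondecreasing, $h_t\ge t$, and $\log h_t\sim\log t$;
- $k_t$ is nondecreasing, and there is a constant $C$ with $s/k_s\le Ct/k_t$ whenever $s\le t$.

All schedules in Table 1 are regular. Regularity implies that, uniformly over $s\le t\le T$,

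$$h_s\le sT^{o(1)},\qquad h_s/K_s\le T^{o(1)}\,t/k_t.\tag{4}$$

**Theorem 1.** *For every regular schedule,*

$$\mathrm{Regret}(\pi^{\rm OG},T)=c_A\Big[\log^2T+\log^2\frac T{k_T}+2\sum_{t=1}^T(1-\gamma_t)\log k_t\Big]+o(\log^2T).\tag{5}$$

The three terms are Lai's minimum, the cost of over-exploration, and the cost of abandonment.

*Proof.* Let $L=\log T$ with $T\ge2$, and allow constants to depend on $A$ and the schedule. Split the regret according to which arm is best and which arm is pulled. Our estimates do not depend on the tie-breaking rule, so they apply equally to all $A(A-1)$ ordered pairs. It therefore suffices to evaluate

$$R=\mathsf E\big[\Delta N_2(T);\ \theta_1=\max_j\theta_j\big],\qquad\Delta=\theta_1-\theta_2.$$

**Lemma 4 (Uniform bound).** *Whenever $\Delta>0$,*

$$\Delta^2\,\mathsf E_\theta N_2(T)\le CL\big(\theta_2^2+1/\bar\Phi(\theta_1)\big).$$

*Moreover, $\mathsf E[\Delta N_2(T);\Delta\ge1]\le CL$.*

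*Proof.* See Appendix C.1. ∎

Gaps above $1$ thus contribute $O(L)$ to $R$. Gaps below $T^{-1/2}$ contribute $O(1)$, because $N_2(T)\le T$ and $\Delta$ has a bounded density. For the remaining gaps, substitute $\Delta=T^{-a/2}$:

$$R=\frac L2\int_0^1\!\!\int\Delta^2\,\mathsf E_\theta N_2(T)\;\phi(\theta_1)\phi(\theta_1-\Delta)\prod_{j\ge3}\phi(\theta_j)\mathbb 1(\theta_j<\theta_1)\;d\theta_1d\theta_3\cdots d\theta_A\,da+O(L).\tag{6}$$

The next two lemmas identify the integrand in terms of

$$\Lambda(a)=\log\frac T{k_T\wedge T^a},\qquad S(a)=\sum_{t\le T}\frac{\mathbb 1(k_t\ge T^a)}{h_t}.$$

In both lemmas we fix $a\in(0,1)$, $\epsilon>0$, $\theta_1$, and $\theta_3,\dots,\theta_A<\theta_1$. We take $\Delta=T^{-a/2}$ and $\theta_2=\theta_1-\Delta$.

**Lemma 5 (Upper bound).** $\Delta^2\,\mathsf E_\theta N_2(T)\le2\Lambda(a)+2S(a-\epsilon)+o(L)$.

*Proof outline.* Apart from a negligible number of pulls, arm 2 is pulled only when its index is almost as high as $\theta_1$, or when the index of arm 1 is almost as low as $\theta_2$. Lemma 2 counts the first kind and Lemma 3 counts the second. The full proof is in Appendix C.2. ∎

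**Lemma 6 (Lower bound).** $\Delta^2\,\mathsf E_\theta N_2(T)\ge2\Lambda(a)+2S(a+\epsilon)-o(L)$.

*Proof outline.* The first term is incurred with probability tending to one. The second is incurred on a rare event, on which arm 1 stays at a single stage for a long time. The two contributions therefore add. The full proof is in Appendix C.3. ∎

By Lemma 4 and the bound $\phi(x)/\bar\Phi(x)\le C(1+|x|)$, the integrand of (6), divided by $L$, has an integrable majorant that does not depend on $T$. The functions $\Lambda/L$ and $S/L$ are bounded, and

$$\int_0^1S(a\pm\epsilon)\,da=\int_0^1S(a)\,da+O(\epsilon L).$$

Apply dominated convergence to the errors in Lemmas 5 and 6, and then let $\epsilon\downarrow0$. Summing over pairs gives

$$\mathrm{Regret}(\pi^{\rm OG},T)=2c_AL\int_0^1\big(\Lambda(a)+S(a)\big)\,da+o(L^2).$$

Finally, direct integration yields

$$2L\int_0^1\Lambda(a)\,da=L^2+\log^2\frac T{k_T},\qquad L\int_0^1S(a)\,da=\sum_{t\le T}\frac{\log k_t}{h_t}.$$

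This proves (5). ∎

### 4.1. The best lookahead and a tuning parameter

**Corollary 1.** *Consider a regular schedule with $\sum_{t\le T}(1-\gamma_t)=(\rho+o(1))\log T$, so that $\rho\in[0,1]$.*

*(i) If $\log k_t/\log t\to\kappa$, then*

$$\frac{\mathrm{Regret}(\pi^{\rm OG},T)}{c_A\log^2T}\longrightarrow1+(1-\kappa)^2+\rho\kappa.$$

*(ii) Whether or not $\log k_t/\log t$ converges, the limit superior of this ratio is at least $1+\rho-\rho^2/4$. The lookahead $K_t=\lceil t^{1-\rho/2}\rceil$ attains this value.*

*Proof.* Summation by parts gives $\sum_{t\le T}(1-\gamma_t)\log t=(\rho/2+o(1))L^2$, and (i) follows from (5).

For (ii), let $\kappa=\liminf\log k_t/\log t$. The third term in the bracket of (5) is at least $(\rho\kappa-o(1))L^2$. Along a subsequence, the second term is $((1-\kappa)^2+o(1))L^2$. The expression $1+(1-\kappa)^2+\rho\kappa$ is smallest at $\kappa=1-\rho/2$. ∎

Thus the exact index is strictly worse than one of its optimistic approximations whenever $\rho>0$.

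The choice $\gamma_t=1-1/t$ has $\rho=1$, which gives the first four rows of Table 1. Each epoch of the doubling schedule contributes $1/2$ to $\sum_t(1-\gamma_t)$, so there $\rho=1/(2\log2)$. The last row has $\rho=0$.

The tuning $h_t=t+\alpha$ used by Farias and Gutin leaves $\rho$, and hence the leading constant, unchanged. The tuning $h_t=\alpha t$ with $\alpha\ge1$ gives $\rho=1/\alpha$.

## 5. Conclusions

The lookahead of an optimistic Gittins index trades over-exploration of inferior arms against abandonment of the best arm. At the discount factor $1-1/t$, the two extreme choices are equally costly, and the best regular choice is $\sqrt t$.

Several questions remain. First, we have proved (5) only in the Gaussian model. Since small gaps determine the answer, we expect the same ratios for other smooth one-parameter families. Second, we have not quantified the error term, so the theorem does not rank policies at the horizons used in the simulations of Farias and Gutin. Third, we do not know whether an irregular lookahead schedule can improve on $7/4$ when $\gamma_t=1-1/t$.

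## A. Proof of Lemma 2

For $w>0$ put $\beta=w/\sqrt n$, so that $D\sim\mathcal N(-\beta,1/n)$. The density $f_D$ and the mean of $D^+$ satisfy

$$f_D(u)\le\sqrt n\,\phi(w)e^{-w\sqrt n\,u}\quad(u\ge0),\qquad\mathsf ED^+\ge\frac{\phi(w)}{(w^2+3)\sqrt n}.\tag{7}$$

The second bound follows from the Mills ratio inequality $\bar\Phi(w)/\phi(w)\le(w^2+2)/(w^3+3w)$.

### A.1. Parts (i) and (ii)

We use two standard facts about the first passage below $-b<0$ of a Gaussian random walk with unit variance and drift $\mu$.

- If $\mu>0$, passage has probability at most $e^{-2\mu b}$, by the exponential martingale.
- If $\mu<0$, the mean passage time is at most $(b+|\mu|+1)/|\mu|$. This follows from Wald's identity. Indeed, the normal law has increasing hazard rate, so the mean overshoot is at most $\mathsf E[Y\mid Y\ge0]\le|\mu|+1$, where $Y\sim\mathcal N(|\mu|,1)$.

Let $w\ge z\vee1$. Then $J^\infty(w)\le0$ by Lemma 1. Fix $x>0$ and $\eta\in(0,1/4]$, and put $y=(2+w)^2\sqrt n$. Let $\Sigma_j$ be the sum of the next $j$ rewards minus $j\lambda$. We test (2) with $\sigma=\sigma_1\wedge\sigma_2$, where

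$$\sigma_1=\inf\{j\ge1:\Sigma_j+j\beta/2\le-x/\beta\},\qquad\sigma_2=\inf\{j\ge1:\Sigma_j\le-y\}.$$

*The gain.* Given $D>0$, we have $\sigma=\infty$ with probability at least $1-e^{-x}-e^{-2Dy}$. By (7), $\mathsf E[D^+e^{-2Dy}]\le\sqrt n\,\phi(w)/(4y^2)$. The expected gain on $\{D>0\}$ is therefore at least

$$\frac{h\phi(w)}{\sqrt n}\Big[\frac{1-e^{-x}}{w^2+3}-\frac1{4(2+w)^4}\Big].$$

*The loss.* Let $b_\eta=(1-\eta)/(1/2-\eta)\le3$. If $D\le-(1-\eta)\beta$, then $|D|\le b_\eta|D+\beta/2|$, and so

$$|D|\,\mathsf E[\sigma_1\mid D]\le b_\eta x/\beta+3+|D|.$$

The event $-(1-\eta)\beta<D<0$ has probability at most $\bar\Phi(\eta w)$, and on it $|D|\,\mathsf E[\sigma_2\mid D]\le y+1+|D|$. Since $\mathsf E|D|\le\beta+1$, the expected loss on $\{D<0\}$ is at most $b_\eta x/\beta+y\bar\Phi(\eta w)+\beta+4$.

The gain cannot exceed the loss. Multiplying both by $\beta$ gives

$$\frac{hw\phi(w)}n\Big[\frac{1-e^{-x}}{w^2+3}-\frac1{4(2+w)^4}\Big]\le b_\eta x+w(2+w)^2\bar\Phi(\eta w)+\beta^2+4\beta.\tag{8}$$

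For $x=1$ and $\eta=1/4$, the bracket is at least $c/w^2$ and the right side is at most $C(1+\beta^2)$. This is the first bound in (i).

Under the conditions of (ii), inequality (8) gives

$$\limsup\frac{h\phi(w)}{nw}\le\frac{b_\eta x}{1-e^{-x}}.$$

The right side tends to $2$ as $x,\eta\downarrow0$, which proves (ii).

The second bound in (i) is trivial if $K>h/2$. Otherwise $\gamma^K\ge1/2$, and the choice $\sigma=K$ in (2) gives $0\ge-K\beta+\frac h2\mathsf ED^+$. By (7), $h\phi(w)\le8Kw^3$. ∎

### A.2. Parts (iii) and (iv)

Take $w=z$ and any stopping time $\sigma$ allowed in (2). Let $G$ be an independent variable with $\mathbb P(G>j)=\gamma^j$ for $j\ge0$. Define

$$q(u)=\mathsf E[\sigma\wedge G\mid D=u],\qquad p(u)=\mathbb P(G\le\sigma\text{ or }\sigma=K\mid D=u).$$

Then $q\ge1$ and $p(u)=q(u)/h+\gamma^K\mathbb P(\sigma=K\mid D=u)$. Consequently $p\le q\,(1/h+1/K)$, and the payoff of $\sigma$ in (2) equals

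$$h\,\mathsf E[D^+p(D)]-\mathsf E[D^-q(D)].$$

The event defining $p$ is determined by $G$ and the first $\sigma\wedge G$ rewards. The Kullback–Leibler divergence of the law of these data under $D=u'$ from their law under $D=u$ is $q(u')(u-u')^2/2$. Apply the Donsker–Varadhan inequality to $-z$ times the indicator of the event:

$$-zp(u')\le\tfrac12q(u')(u-u')^2+\log\big(1-(1-e^{-z})p(u)\big).$$

It follows that, for all $u$ and $u'$,

$$(1-e^{-z})\,p(u)\le q(u')\Big[\frac{(u-u')^2}2+\frac zh+\frac zK\Big].\tag{9}$$

Let $q_*$ be the infimum of $q(u')$ over $|u'+\beta|\le\beta/\sqrt z$. The variable $D$ lies in this interval with probability $1-2\bar\Phi(\sqrt z)$, so

$$\mathsf E[D^-q(D)]\ge(1-o(1))\,\beta q_*.$$

By (7), $\mathsf E(D^+)^j\le j!\,(\beta/z^2)^{j-1}\phi(z)/(z^2\sqrt n)$. Use this for $j=1,2,3$ in (9), with $u'$ in the same interval, to obtain

$$\mathsf E[D^+p(D)]\le(1+o(1))\,q_*\frac{\phi(z)}{z^2\sqrt n}\Big[\frac{\beta^2}2+\frac zh+\frac zK\Big].$$

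The payoff of $\sigma$ is therefore at most

$$\beta q_*\Big\{(1+o(1))\frac{\phi(z)}z\Big[\frac h{2n}+\frac1z+\frac h{Kz}\Big]-1+o(1)\Big\},$$

where the $o(1)$ terms depend only on $z$. The supremum of the payoffs is zero and $q_*\ge1$, so the expression in braces is nonnegative. Since $\phi(z)/z^2\to0$, this proves (iii).

By (iii), either $z$ is below an absolute constant or $\phi(z)\ge(n\wedge K)/(3h)$. This gives the upper bound in (iv). By (i), $w=z\vee1$ satisfies $h\phi(w)\le C(n\wedge K)w^3$. Taking logarithms and using $w^2\le C(1+\ell)$ gives the lower bound. ∎

## B. Proof of Lemma 3

Put

$$W_n=n(\theta-m_n)=\theta+\sum_{s<n}(\theta-X_s).$$

Under $\mathbb P$, this is a standard Gaussian random walk whose first step is $\theta$. The event $U(\Delta,K,h)$ says that there is a *crossing*, that is, a stage $n$ with $W_n/\sqrt n\ge z(n,K,h)+\Delta\sqrt n$.

Let $B$ be the event that $W_n$ reaches a given deterministic upper boundary on a given set of stages. Then $\mathbb P_\theta(B)$ is nondecreasing in $\theta$, and hence

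$$\mathbb P_\theta(B)\le\mathbb P(B)/\bar\Phi(\theta).\tag{10}$$

### B.1. Part (i)

For integers $N\ge1$ and $y\ge0$,

$$\mathbb P\big(W_n\ge y\sqrt n\text{ for some }n\in[N,2N)\big)\le C\min\{N,(1+y)^2\}\frac{\phi(y)}{1+y}.\tag{11}$$

The bound with $N$ is a union bound. For the other, cover $[N,2N)$ by $O((1+y)^2)$ intervals whose endpoints have ratio $1+(1+y)^{-2}$. On each interval, Lévy's maximal inequality bounds the probability by $C\phi(y)/(1+y)$.

Now let $N$ be a power of two. Put

$$\zeta=\min_{N\le n<2N}z(n,\infty,h),\qquad w=\zeta\vee1,\qquad d=\Delta\sqrt N,\qquad y=\zeta+d.$$

Then $w\le1+y\le2w(1+d)$ and $\phi(y)\le C\phi(w)e^{-wd}e^{d-d^2/2}$. By (11) and Lemma 2(i), a crossing in $[N,2N)$ has probability at most

$$C\min\{N,w^2\}\frac{\phi(w)}we^{-wd}\le\frac{CNw^2}he^{-wd}=\frac C{h\Delta^2}(wd)^2e^{-wd}.$$

By Lemma 2(iv), $wd$ is within constant factors of

$$s_N=\Delta\sqrt{N\big(1+\log^+(h/N)\big)}.$$

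The probability for this block is thus at most $Cs_N^2e^{-cs_N}/(h\Delta^2)$. Since $1.08\le s_{2N}/s_N\le\sqrt2$, the sum of $s_N^2e^{-cs_N}$ over powers of two is bounded by an absolute constant. Together with (10), this proves (i). ∎

### B.2. The stages at which crossings occur

Fix $\theta$ and $\delta\in(0,1)$, and assume (3). Define

$$r=\sqrt{2\log(h\Delta^2)},\qquad x_n=r\Delta\sqrt n,\qquad\mathcal W(\Delta,h)=\{n:\delta\le x_n\le1/\delta\}.$$

We have $r^2\asymp\log h$. On the window $\mathcal W=\mathcal W(\Delta,h)$, we have $\log(h/n)\sim r^2/2$ and, for large $h$, $h^{\epsilon/2}\le n\le h$.

The function $s_n$ is nondecreasing, and $s_n\sim x_n/\sqrt2$ on $\mathcal W$. For large $h$, any block that contains a stage outside $\mathcal W$ therefore has $s_N\le\delta$ or $s_N\ge1/(3\delta)$. By Appendix B.1, Lemma 1 and (10), for every $K$,

$$h\Delta^2\,\mathbb P_\theta(\text{a crossing outside }\mathcal W)\le g(\delta),\tag{12}$$

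where $g$ depends only on $\theta$, and $g(\delta)\to0$ as $\delta\downarrow0$.

**Lemma 7.** *Suppose that deterministic numbers $w_n>0$ satisfy*

$$\frac{h\phi(w_n)}{2nw_n}\to1\quad\text{uniformly on }\mathcal W.\tag{13}$$

*Let $B$ be the event that $m_n+w_n/\sqrt n\le\theta-\Delta$ for some $n\in\mathcal W$, and let $I_\delta=\int_\delta^{1/\delta}xe^{-x}dx$. Then*

$$I_\delta-o(1)\le\tfrac12h\Delta^2\,\mathbb P_\theta(B)\le1+o(1).$$

*Proof.* All estimates are uniform on $\mathcal W$. By (13), $w_n\sim r$. Put $V_n=W_n-\theta$ and $Y_n=V_n/\sqrt{n-1}$. Under $\mathbb P_\theta$, $V_n$ is a sum of $n-1$ independent standard normal variables. The event $B$ says that $Y_n\ge\zeta_n$ for some $n\in\mathcal W$, where

$$\zeta_n=\frac{\sqrt n\,w_n+n\Delta-\theta}{\sqrt{n-1}}=w_n+\frac{x_n}r+o(1/r).$$

Using (13) again,

$$\phi(\zeta_n)\sim\frac{2nr}he^{-x_n}.\tag{14}$$

Let $\xi$ have density $xe^{-x}$ on $(0,\infty)$. Then $1/\xi$ has the bounded, uniformly continuous density $f(s)=s^{-3}e^{-1/s}\mathbb 1(s>0)$. Let $\mathbb Q$ be the law under which we first draw $\xi$ and then give the steps of $V$ the drift $r^2\Delta/\xi$. The likelihood ratio $M_n$ of $\mathbb Q$ to $\mathbb P_\theta$ on $V_1,\dots,V_n$ is a $\mathbb P_\theta$-martingale with mean one, and it is increasing in $Y_n$. Completing the square gives

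$$M_n=\frac1{r^2\Delta\sqrt{n-1}\,\phi(Y_n)}\int f\Big(\frac{Y_n+v}{r^2\Delta\sqrt{n-1}}\Big)\phi(v)\,dv.$$

Here $r^2\Delta\sqrt{n-1}\sim rx_n$. If $Y_n=\zeta_n+o(1/r)$, the integral is asymptotic to $f(1/x_n)=x_n^3e^{-x_n}$. By (14), in that case

$$M_n\sim\frac{hx_n^2}{2nr^2}=\frac{h\Delta^2}2.\tag{15}$$

On $B$, the martingale therefore reaches $(1-o(1))h\Delta^2/2$. Ville's inequality gives the upper bound.

For the lower bound, let $\tau$ be the first $n\in\mathcal W$ with $Y_n\ge\zeta_n$. Then

$$\mathbb P_\theta(B)=\mathsf E_{\mathbb Q}[M_\tau^{-1};B].$$

Work under $\mathbb Q$, conditionally on a value $\xi\in(\delta,1/\delta)$. The endpoints of $\mathcal W$ have bounded ratio, so Kolmogorov's inequality gives $Y_n/r=x_n/\xi+o_P(1)$ uniformly on $\mathcal W$. Hence, with probability tending to one, $B$ occurs and $\tau$ is not the first point of $\mathcal W$.

The largest of the first $h$ steps of $V$ is $O_P(\sqrt{\log h})$ in absolute value, and $n\ge h^{\epsilon/2}$ on $\mathcal W$. Thus $\max_{\mathcal W}|Y_n-Y_{n-1}|=o_P(1/r)$. By (14), consecutive values of $\zeta_n$ differ by $o(1/r)$. Since $Y_{\tau-1}<\zeta_{\tau-1}$ and $Y_\tau\ge\zeta_\tau$, we get $Y_\tau=\zeta_\tau+o_P(1/r)$.

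By (15), $2M_\tau/(h\Delta^2)\to1$ in probability. Fatou's lemma and integration over $\xi$ complete the proof. ∎

### B.3. Parts (ii) and (iii)

By Lemma 2(iv), $z(n,\infty,h)\sim r$ on $\mathcal W$. Parts (ii) and (iii) of Lemma 2 then show that $w_n=z(n,\infty,h)$ satisfies (13). Combining Lemma 7 with (12) and letting $\delta\downarrow0$ proves Lemma 3(ii).

Suppose next that $K\Delta^2\le h^{-\epsilon}$. For large $h$, Lemma 2(iv) gives $z(n,K,h)\ge y$, where

$$y^2/2=\log(h\Delta^2)+\tfrac\epsilon2\log h.$$

The window meets a bounded number of blocks. By (10) and (11), a crossing in $\mathcal W$ has $\mathbb P_\theta$-probability $O(y\phi(y))=o(1/(h\Delta^2))$. Adding (12) and letting $\delta\downarrow0$ proves Lemma 3(iii). ∎

## C. Results for the Regret Formula

Let $H_i(b)$ be the number of stages $n$ for which

$$m_{i,n}+\max_{t\le T}z(n,K_t,h_t)/\sqrt n\ge\theta_i+b.$$

An arm is pulled at most once from each stage. Hence $H_i(b)$ bounds the number of pulls of arm $i$ made while its index is at least $\theta_i+b$. Given $\theta$, it depends only on the reward sequence of arm $i$.

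Lemma 2(iv) gives $z(n,K_t,h_t)\le\bar z:=C\sqrt L$ for $t\le T$. Under $\mathbb P_\theta$, the variable $\sqrt n(m_{i,n}-\theta_i)$ is stochastically smaller than $|\theta_i|+|Z|$. Therefore, for $b>0$,

$$\mathsf E_\theta H_i(b)\le\sum_{n\ge1}\mathbb P_\theta\big(|\theta_i|+|Z|+\bar z\ge b\sqrt n\big)\le\frac{\mathsf E_\theta(|\theta_i|+|Z|+\bar z)^2}{b^2}\le\frac{C(L+\theta_i^2)}{b^2}.\tag{16}$$

### C.1. Proof of Lemma 4

When arm 2 is pulled, either its index is at least $\theta_2+\Delta/2$ or the index of arm 1 is below $\theta_1-\Delta/2$. By Lemma 1 and $h_t\ge t$,

$$N_2(T)\le H_2(\Delta/2)+\sum_{t\le T}\mathbb 1\big(U_1(\Delta/2,\infty,t)\big).$$

The first claim follows from (16) and Lemma 3(i).

For the second claim, (16) gives $\mathsf E[\Delta H_2(\Delta/2);\Delta\ge1]\le CL$. Splitting $\Delta$ into dyadic ranges and using Lemma 3(i),

$$\mathsf E\big[\Delta\,\mathbb 1(U_1(\Delta/2,\infty,t));\Delta\ge1\big]\le\sum_{j\ge0}2^{j+1}\mathbb P\big(U_1(2^{j-1},\infty,t)\big)\le C/t.$$

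Summing over $t$ completes the proof. ∎

### C.2. Proof of Lemma 5

Write $\Lambda=\Lambda(a)$. Recall that $\Delta^{-2}=T^a$, and note that $(1-a)L\le\Lambda\le L$. Fix $\eta\in(0,1/2)$ and put $t_0=\sqrt L\,T^a$.

There are $o(LT^a)$ periods up to $t_0$. Classify each later pull of arm 2 by its index $v$, which is at least the index of arm 1.

*Case 1: $v\ge\theta_1-\eta\Delta$.* There are at most $H_2((1-\eta)\Delta)$ such pulls. For $n\ge T^a$ and $t\le T$, (4) and Lemma 2(iv) give $z(n,K_t,h_t)^2\le2\Lambda+o(L)$. Count the stages below $T^a$ separately, and use this bound in place of $\bar z$ in (16). The expected number of pulls is at most

$$(1-\eta)^{-2}\big(2\Lambda+o(L)\big)T^a.$$

*Case 2: $\theta_2+\eta\Delta\le v<\theta_1-\eta\Delta$.* By Lemma 1, there are at most

$$H_2(\eta\Delta)\,\mathbb 1\big(U_1(\eta\Delta,\infty,t_0)\big)$$

such pulls. The two factors are independent under $\mathbb P_\theta$. By (16) and Lemma 3(i), their means are $O(LT^a)$ and $O(L^{-1/2})$. This case contributes $o(LT^a)$.

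*Case 3: $v<\theta_2+\eta\Delta$.* Such a pull in period $t$ implies the event $U_1((1-\eta)\Delta,K_t,h_t)$. By Lemmas 1 and 3(i), the periods $t_0<t\le T^{a+\eta}$ contribute at most $C(\eta L+1)T^a$, where $C$ does not depend on $\eta$.

For $T^{a+\eta}<t\le T$ and large $T$, we have $T^{a+\eta}\le h_t\le T^2$. Thus $((1-\eta)\Delta,h_t)$ satisfies (3) with a fixed positive exponent. By Lemmas 1 and 3(ii), the event has probability at most

$$(2+o(1))(1-\eta)^{-2}\,T^a/h_t.$$

If $k_t<T^{a-\epsilon}$, then $K_t=k_t$ and $K_t\Delta^2\le h_t^{-\epsilon/2}$. In that case Lemma 3(iii) improves the bound to $o(T^a/h_t)$.

Since $\sum_{t\le T}1/h_t\le L+1$, the three cases give

$$\Delta^2\,\mathsf E_\theta N_2(T)\le\frac{2\Lambda+2S(a-\epsilon)}{(1-\eta)^2}+C\eta L+o(L).$$

Letting $\eta\downarrow0$ proves the lemma. ∎

### C.3. Proof of Lemma 6

Keep $\Lambda$, $\eta$ and $t_0$ as above, and fix $\delta\in(0,1)$. Constants may now depend on all the fixed quantities, and $T$ is large. Put $n_1=2(1-\eta)^2\Lambda T^a$.

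**Claim 1: $\mathbb P_\theta(N_2(T)>n_1-1)\to1$.**

Let $T/2\le t\le T$ and $n\le n_1$. Since $n\le t$ and $k_t\le k_T$, we have $n\wedge K_t\le2L\,(T^a\wedge k_T)$. Lemma 2(iv) gives $z(n,K_t,h_t)\ge(1-o(1))\sqrt{2\Lambda}$. By the law of the iterated logarithm,

$$\max_{n\le n_1}\sqrt n\,|m_{2,n}-\theta_2|=o_P(\sqrt L).$$

With probability tending to one, the index of arm 2 at all such $(n,t)$ is therefore at least

$$\theta_2+(1-o(1))\sqrt{2\Lambda/n_1}\ge\theta_1+\eta\Delta.$$

Suppose this holds and $N_2(T)\le n_1-1$. Then the other arms receive at least $T/2-n_1$ pulls at indices of at least $\theta_1+\eta\Delta$. Hence $\sum_{j\ne2}H_j(\eta\Delta)\ge T/2-n_1$. By (16) and Markov's inequality, this has probability $O(LT^{a-1})$, which proves the claim.

We next define the events on which arm 1 is abandoned. Let $\mathcal T=\{t\le T:k_t\ge T^{a+\epsilon}\}$. For $t\in\mathcal T$ we have $T^{a+\epsilon}\le t\le h_t\le T^2$, so $((1+\eta)\Delta,h_t)$ satisfies (3) with a fixed positive exponent. The stages in $\mathcal W_t=\mathcal W((1+\eta)\Delta,h_t)$ satisfy $n\asymp T^a/L$, uniformly in $t$. Put

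$$w_{t,n}=\max_{s\le t}z(n,K_s,h_s),\qquad B_t=\Big\{m_{1,n}+\frac{w_{t,n}}{\sqrt n}\le\theta_2-\eta\Delta\ \text{ for some }n\in\mathcal W_t\Big\}.$$

By Lemma 2(iv) and (4), uniformly over $t\in\mathcal T$, $n\in\mathcal W_t$ and $s\le t$,

$$\log(t/T^a)-o(L)\le w_{t,n}^2/2\le CL,\qquad h_s/K_s\le t\,T^{-a-\epsilon+o(1)}.\tag{17}$$

**Claim 2: $\mathbb P_\theta(B_t)\ge(2I_\delta-o(1))(1+\eta)^{-2}\,T^a/h_t$, uniformly over $t\in\mathcal T$.**

By (17), $w_{t,n}\to\infty$ and $w_{t,n}^2/n\to0$. Lemma 2(ii), applied at $(K_t,h_t)$, gives

$$\frac{h_t\phi(w_{t,n})}{2nw_{t,n}}\le1+o(1).$$

For the reverse inequality, apply Lemma 2(iii) at a period $s$ that attains the maximum defining $w_{t,n}$. There $h_s\le h_t$, and $h_s/K_s=o(h_t/n)$ by (17). Thus (13) holds, and the claim follows from Lemma 7.

Now put $t_1=L^{-3/2}T^a$. Let $\mathcal G$ be the event that neither $U_2(\eta\Delta,\infty,t_0)$ nor $U_2(L^{7/8}\Delta,\infty,t_1)$ occurs. Lemma 3(i) gives $\mathbb P_\theta(\mathcal G)=1-O(L^{-1/4})$. Under $\mathbb P_\theta$, the event $\mathcal G$ is independent of each $B_t$.

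**Claim 3: On $B_t\cap\mathcal G$, we have $N_1(t)\le T^a$.**

Let $n\in\mathcal W_t$ witness $B_t$. Since $n\le T^a$, it suffices to show that arm 1 is not pulled from stage $n$ in any period $s\le t$. It can be at that stage only if $s\ge n$, and $n\ge t_1$.

If $s\ge t_0$, the index of arm 1 is at most $\theta_2-\eta\Delta$. On $\mathcal G$, the index of arm 2 is strictly larger, by Lemma 1.

If $t_1\le s<t_0$, then $h_s/n\le T^{o(1)}$. By (17), Lemma 2(iv) and $t\ge T^{a+\epsilon}$,

$$z(n,K_s,h_s)^2/2\le\log(t/T^a)-\epsilon L+o(L).$$

Comparing with (17) gives $w_{t,n}-z(n,K_s,h_s)\ge c\sqrt L$. Since $1/\sqrt n\ge c\sqrt L\,\Delta$, the index of arm 1 is at most $\theta_2-cL\Delta$. On $\mathcal G$, the index of arm 2 exceeds $\theta_2-L^{7/8}\Delta$, which is larger. This proves the claim.

It remains to add the two contributions. Let $B=\bigcup_{t\in\mathcal T}B_t$. By Lemma 1, $B\subseteq U_1(\Delta,\infty,T^{a+\epsilon})$, so Lemma 3(i) gives $\mathbb P_\theta(B)=O(T^{-\epsilon})$.

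On $B\cap\mathcal G$, let $t^*$ be the last $t\in\mathcal T$ for which $B_t$ occurs. Claim 3 gives

$$T-N_1(T)\ge t^*-N_1(t^*)\ge\sum_{t\in\mathcal T}\mathbb 1(B_t)-T^a.$$

On every outcome, therefore,

$$T-N_1(T)\ge(n_1-1)\,\mathbb 1\big(B^c,\ N_2(T)>n_1-1\big)+\mathbb 1(\mathcal G)\sum_{t\in\mathcal T}\mathbb 1(B_t)-T^a.$$

Arms $j\ge3$ have fixed gaps, so Lemma 4, with $j$ in place of $2$, gives $\mathsf E_\theta N_j(T)=O(L)$. Taking expectations and using Claims 1 and 2,

$$\Delta^2\,\mathsf E_\theta N_2(T)\ge2(1-\eta)^2\Lambda+\frac{2I_\delta}{(1+\eta)^2}\,S(a+\epsilon)-o(L).$$

Finally, let $\eta,\delta\downarrow0$, so that $I_\delta\to1$. ∎
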